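# Exact bounds for the minimal and the orthogonal residual methods in terms of Ritz singular values

Claude

*Autonomous unpublished manuscript*

Sadok expressed the rates of convergence of the minimal residual (MR) and the orthogonal residual (OR) methods by means of Ritz singular values, and deduced bounds involving the smallest one and the norm of the matrix. We replace these bounds by exact ones, for general real nonsingular matrices, in exact arithmetic and before termination. Given the singular values $\sigma_1\ge\dots\ge\sigma_n$ of the matrix and the smallest Ritz singular values $a_1,\dots,a_k$ of the first $k$ steps, we find all the possible values of the $k$th relative MR residual norm. If $a_k>0$ and $a_j<\sigma_j$ for all $j\le k$, we also find the maximum and the infimum of the $k$th relative OR residual norm. Finally, we characterize the convergence curves which are compatible with a positive lower bound on the $a_j$.

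**Keywords:** GMRES, FOM, Ritz singular values, interlacing, majorization

**AMS subject classification:** 65F10, 15A42

## 1. Introduction

This paper is concerned with what singular values say about the convergence of two Krylov subspace methods for a linear system $Ax=b$. The first is the MR method, usually implemented as GMRES [20]. The second is the OR method, usually implemented as FOM [19]. Their residual norms are compared in [3,5].

Neither the eigenvalues [12], nor the Ritz values [6], nor the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A$ [8,13] determine the convergence. The bounds of Elman [9] and of Beckermann, Goreinov and Tyrtyshnikov [1] require a field of values which excludes the origin. Moret [18] and Blechta [2] bound the MR residual by products of singular values of matrices such as $I-\lambda A^{-1}$. None of these bounds takes the direction of the initial residual into account. The a posteriori bounds of Liesen [16], recently optimized by Carpentieri [4], do so through the spectra of auxiliary unitary matrices.

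The closest work is that of Sadok [21]. His theorem 7 gives the ratio $s_j$ of two successive MR residual norms in terms of the singular values of the Arnoldi Hessenberg matrices. If $a_j$ is the smallest Ritz singular value at step $j$, his theorem 8 deduces that $s_j^2\le 1-a_j^2/\sigma_1^2$. Hence

$$\frac{\|r_k^{\rm MR}\|^2}{\|r_0\|^2}\le\prod_{j=1}^k\Big(1-\frac{a_j^2}{\sigma_1^2}\Big).\tag{1.1}$$

We show that each singular value of $A$ needs to be used only once. If $\eta_1\ge\dots\ge\eta_k$ are the numbers $a_1,\dots,a_k$ in decreasing order, then before termination

$$\prod_{i=1}^k\Big(1-\frac{\eta_i^2}{\sigma_{n+1-i}^2}\Big)_+\le\frac{\|r_k^{\rm MR}\|^2}{\|r_0\|^2}\le\prod_{i=1}^k\Big(1-\frac{\eta_i^2}{\sigma_i^2}\Big).\tag{1.2}$$

No assumption is made on the field of values or on the eigenvectors. The lower bound is the best possible for these data. So is the upper bound if $\eta_1\le\sigma_k$ or if the $a_j$ are nonincreasing, and in the other cases we give the explicit product which replaces it. Every positive value between the two optimal bounds is attained. Optimality always refers to the class of all real matrices; we do not claim it among symmetric or positive definite ones.

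Section 2 fixes the definitions. In section 3 we extend Sadok's formulas to a polynomial identity, prove its converse, and solve an extremal problem for interlacing sequences. Section 4 contains the exact bounds for the two methods. Section 5 describes all the convergence curves for which $a_j\ge\eta>0$.

The arithmetic is exact and the norm is Euclidean. We write $e_j$ for the $j$th coordinate vector and $y_+=\max(y,0)$. Empty products equal $1$, and $e^{-\infty}=0$.

## 2. Definitions and preliminaries

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $r_0=b-Ax_0\ne0$, and let $m$ be the degree of the minimal polynomial of $A$ for $r_0$. Put $\mathcal K_j=\operatorname{span}\{r_0,\dots,A^{j-1}r_0\}$. The residuals $r_j^{\rm MR}$ and $r_j^{\rm OR}$ belong to $r_0+A\mathcal K_j$ and are orthogonal to $A\mathcal K_j$ and to $\mathcal K_j$, respectively. Both vanish for $j=m$, so we consider only the steps $j<m$.

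The Arnoldi process gives $AQ_j=Q_{j+1}\overline H_j$. The columns of $Q_j$ form an orthonormal basis of $\mathcal K_j$, and $\overline H_j$ is a $(j+1)\times j$ upper Hessenberg matrix with positive subdiagonal entries $h_{i+1,i}$. If $H_j$ consists of its first $j$ rows, then

$$M_j:=Q_j^TA^TAQ_j=\overline H_j^T\overline H_j=H_j^TH_j+h_{j+1,j}^2e_je_j^T.\tag{2.1}$$

As in [21], the singular values $\alpha_1^{(j)}\ge\dots\ge\alpha_j^{(j)}$ of $H_j$ are the *Ritz singular values*, and the singular values $\beta_1^{(j)}\ge\dots\ge\beta_j^{(j)}$ of $\overline H_j$ are the *Ritz adjacent singular values*. We set

$$a_j=\alpha_j^{(j)},\qquad s_j=\frac{\|r_j^{\rm MR}\|}{\|r_{j-1}^{\rm MR}\|}\in(0,1].$$

The $j$th OR iterate exists if and only if $a_j>0$. We use two known relations [21, equation (4.1) and theorem 3], in which $\det M_0=1$:

$$s_j^2=h_{j+1,j}^2\frac{\det M_{j-1}}{\det M_j},\tag{2.2}$$

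$$\|r_j^{\rm OR}\|^2=\frac{\|r_j^{\rm MR}\|^2}{1-s_j^2}=\frac{s_j^2}{1-s_j^2}\,\|r_{j-1}^{\rm MR}\|^2\qquad\text{if }a_j>0.\tag{2.3}$$

A (Gelfand–Tsetlin) *pattern* with $k$ rows is a family of positive numbers $\beta_i^{(j)}$, $1\le i\le j\le k$, such that

$$\beta_{i+1}^{(j)}\le\beta_i^{(j-1)}\le\beta_i^{(j)}\qquad(1\le i<j\le k).$$

Its $j$th row is $(\beta_1^{(j)},\dots,\beta_j^{(j)})$. The *diagonal pattern* of positive numbers $d_1,\dots,d_k$ has for $j$th row the numbers $d_1,\dots,d_j$ in decreasing order.

Let $k<m$ and complete $Q_k$ to an orthogonal matrix $Q$. By Cauchy's interlacing theorem, the square roots of the eigenvalues of the leading submatrices of $Q^TA^TAQ$ form a pattern with last row $\sigma=(\sigma_1,\dots,\sigma_n)$. Its first $k$ rows are the Ritz adjacent singular values. Together with (2.1), this gives

$$a_j\le\beta_j^{(j)},\qquad \sigma_{n-j+i}\le\beta_i^{(j)}\le\sigma_i.\tag{2.4}$$

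## 3. Basic theory

### 3.1. A polynomial identity and its converse

For any pattern, put $B_0=1$ and $B_j(z)=\prod_{i=1}^j\big(1-z/(\beta_i^{(j)})^2\big)$.

**Theorem 1.**

1. For $1\le j<m$ and every $z$,
$$\prod_{i=1}^j\frac{(\alpha_i^{(j)})^2-z}{(\beta_i^{(j)})^2}=B_j(z)-s_j^2B_{j-1}(z).\tag{3.1}$$
2. Let a pattern with $n$ rows and numbers $s_1,\dots,s_{n-1}\in(0,1]$ be given. There is a real pair $(A,r_0)$ with $m=n$ whose residual ratios are the $s_j$, whose Ritz adjacent singular values are the first $n-1$ rows, and such that the singular values of $A$ form the last row.

*Proof.* 1. By (2.1) and the linearity of the determinant in the last column,

$$\det(H_j^TH_j-zI)=\det(M_j-zI)-h_{j+1,j}^2\det(M_{j-1}-zI).$$

Divide by $\det M_j$ and use (2.2).

2. A real symmetric matrix can be bordered by one row and one column so as to have any spectrum which its own eigenvalues interlace [10]. By induction, there is a symmetric positive definite $M$ whose leading submatrix of order $j$ has the eigenvalues $(\beta_i^{(j)})^2$, for every $j$. Let $M=R^TR$ be its Cholesky factorization.

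Let $G_j$ be the rotation of the plane $(e_j,e_{j+1})$ such that $G_je_j=(1-s_j^2)^{1/2}e_j+s_je_{j+1}$. The matrix $G=G_1\cdots G_{n-1}$ is orthogonal and upper Hessenberg, with subdiagonal entries $s_j$. Take $A=GR$ and $r_0=e_1$.

Then $A$ is upper Hessenberg with subdiagonal entries $s_jR_{jj}>0$, so that $m=n$ and $Q_j=[e_1,\dots,e_j]$. Since $A^TA=M$, the pattern is the prescribed one. Since $R_{jj}^2=\det M_j/\det M_{j-1}$, relation (2.2) shows that the ratios are the $s_j$. □

*Remarks.*

1. The coefficients of $z^{j-1}$ and $z^0$ in (3.1) give the two formulas in part 1 of [21, theorem 7]. The other parts of that theorem then follow from (2.3). We shall instead use (3.1) at $z=a_j^2$, which eliminates the other Ritz singular values.
2. Placing the residual history in the orthogonal factor of a Hessenberg matrix is a known device; see [7,8,13,16].

### 3.2. The smallest Ritz singular value

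Given a pattern, let $N_j(t)$ be the number of entries of row $j$ which do not exceed $t$, and let $N_0=0$. The interlacing inequalities are equivalent to $N_j-N_{j-1}\in\{0,1\}$. This difference is the indicator function of

$$E_j=[\beta_1^{(j)},\infty)\cup\bigcup_{i=1}^{j-1}\big[\beta_{i+1}^{(j)},\beta_i^{(j-1)}\big)\subset[\beta_j^{(j)},\infty).\tag{3.2}$$

For $0\le a<t$, define

$$w(a,t)=\frac{2a^2}{t(t^2-a^2)}=\frac{\partial}{\partial t}\log\Big(1-\frac{a^2}{t^2}\Big).$$

This function is nonnegative and strictly increasing in $a$. For $y>0$ and $y\ge a$,

$$\exp\Big(-\int_y^\infty w(a,t)\,dt\Big)=1-\frac{a^2}{y^2}.\tag{3.3}$$

We now set

$$f_j(a)=\exp\Big(-\int_{E_j}w(a,t)\,dt\Big),\qquad 0\le a\le\beta_j^{(j)}.$$

Integration over the intervals (3.2) gives

$$f_j(a)=\frac{B_j(a^2)}{B_{j-1}(a^2)}>0\qquad\text{for }a<\beta_j^{(j)}.\tag{3.4}$$

This is the classical exponential representation of Markov and Krein for interlacing zeros and poles; see [15]. The function $f_j$ is strictly decreasing, with $f_j(0)=1$. By monotone convergence it is continuous up to $\beta_j^{(j)}$. For a diagonal pattern, $E_j=[d_j,\infty)$ and $f_j(a)=1-a^2/d_j^2$.

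**Lemma 1.** For $j<m$, the number $a_j$ is the largest $a\in[0,\beta_j^{(j)}]$ such that $s_j^2\le f_j(a)$. In particular $s_j^2\le f_j(a_j)$, with equality if $a_j<\beta_j^{(j)}$.

*Proof.* By (3.1) and (3.4), a number $a\in[0,\beta_j^{(j)})$ is a singular value of $H_j$ if and only if $f_j(a)=s_j^2$. If $s_j^2>f_j(\beta_j^{(j)})$, this equation has exactly one solution, which must be $a_j$. Otherwise it has no solution below $\beta_j^{(j)}$, and (2.4) gives $a_j=\beta_j^{(j)}$. □

**Corollary 1.** Consider a pattern with $n$ rows and last row $\sigma$. Let $k<n$, and let numbers $a_j\in[0,\beta_j^{(j)}]$, $j\le k$, satisfy $\Pi:=\prod_{j\le k}f_j(a_j)>0$.

1. There is a real pair with $m=n$, singular values $\sigma$ and smallest Ritz singular values $a_1,\dots,a_k$, for which $s_j^2=f_j(a_j)$ for $j\le k$. For this pair, $\|r_k^{\rm MR}\|^2/\|r_0\|^2=\Pi$.
2. If $a_l=\beta_l^{(l)}$ for some $l\le k$, then every number in $(0,\Pi]$ is the value of $\|r_k^{\rm MR}\|^2/\|r_0\|^2$ for a pair with the same $m$, $\sigma$ and $a_1,\dots,a_k$.

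*Proof.* Apply part 2 of theorem 1 with $s_j^2=f_j(a_j)$ for $j\le k$, and then lemma 1. In the second case, lemma 1 shows that $s_l$ can be decreased to any positive value without changing $a_l$. □

### 3.3. An extremal problem for patterns

For fixed $k$, put $S(t)=\{j\le k:\ t\in E_j\}$. Summing the indicator functions of the $E_j$, we obtain the relation which couples the different steps:

$$|S(t)|=N_k(t).\tag{3.5}$$

Let $a_1,\dots,a_k\ge0$ be given, and set

$$a_i^*=\max(a_i,\dots,a_k),\qquad I(t)=\{j\le k:\ a_j^*\le t\}.$$

The set $I(t)$ grows with $t$, and it is either empty or of the form $\{l,\dots,k\}$. For $t\ge a_i^*$ it has at least $k+1-i$ elements. We may therefore define

$$\eta_i(t)=\text{the }(k+1-i)\text{th smallest of the numbers }a_j,\ j\in I(t),$$

$$g_i(y)=\exp\Big(-\int_y^\infty w(\eta_i(t),t)\,dt\Big)\qquad(y\ge a_i^*,\ y>0).\tag{3.6}$$

The step function $\eta_i(t)$ can jump only at the points $a_j$. For $t\ge a_1^*$ it equals $\eta_i$, the $i$th largest of $a_1,\dots,a_k$. Thus $g_i$ is an explicit finite product: an interval $[u,v)$ on which $\eta_i(t)=c$ contributes the factor $(1-c^2/u^2)/(1-c^2/v^2)$. The function $g_i$ is continuous and nondecreasing. Since $\eta_i(t)\le a_i^*$, we have

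$$g_i(y)\ge1-(a_i^*)^2/y^2>0\qquad\text{for }y>a_i^*.\tag{3.7}$$

In comparisons of integrands below, we ignore the finitely many points $t=a_j$.

**Lemma 2.** Let $\lambda_1\ge\dots\ge\lambda_k>0$ and $0\le a_j\le\lambda_j$ for $j\le k$. Consider the patterns with $k$ rows and last row $\lambda$ such that $\beta_j^{(j)}\ge a_j$ for all $j$. The maximum of $\prod_{j=1}^k f_j(a_j)$ over these patterns is attained and equals $\prod_{i=1}^k g_i(\lambda_i)$.

*Proof.* Order the indices $1,\dots,k$ by increasing values of $a_j$, with ties broken in a fixed way. Let $p(t)$ be the number of $\lambda_i\le t$. Since $a_i^*\le\lambda_i$, we have $|I(t)|\ge p(t)$. Let $S^*(t)$ consist of the first $p(t)$ elements of $I(t)$ in the chosen order.

Take any of the patterns considered. If $j\in S(t)$ and $j\le l\le k$, then $t\ge\beta_j^{(j)}\ge\beta_l^{(l)}\ge a_l$. Hence $S(t)\subset I(t)$. Moreover $|S(t)|=p(t)$ by (3.5). As $w$ increases with its first argument,

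$$\sum_{j\in S(t)}w(a_j,t)\ge\sum_{j\in S^*(t)}w(a_j,t)=\sum_{i:\,\lambda_i\le t}w(\eta_i(t),t).$$

Integrating in $t$, we get $\prod_j f_j(a_j)\le\prod_i g_i(\lambda_i)$.

It remains to find a pattern for which $S(t)=S^*(t)$. Put $N_j^*(t)=|S^*(t)\cap\{1,\dots,j\}|$. This is a right-continuous step function, equal to $0$ for $t<\lambda_k$ and to $j$ for $t\ge\lambda_1$. We claim that it is nondecreasing.

Let $t<t'$. We may assume $N_j^*(t)>0$, and then $I(t)$ contains $\{j+1,\dots,k\}$. Both $S^*(t)$ and $S^*(t')\cap I(t)$ are initial segments of $I(t)$ in the chosen order, so one of them contains the other. If $S^*(t)\subset S^*(t')$, the claim is clear. Otherwise, every index greater than $j$ in $S^*(t')$ also belongs to $S^*(t)$. In that case

$$p(t')-N_j^*(t')\le p(t)-N_j^*(t),$$

and the claim follows from $p(t')\ge p(t)$.

We can now define row $j$ as the list of the jump points of $N_j^*$, with multiplicities. The rows interlace because $N_j^*-N_{j-1}^*\in\{0,1\}$. The last row is $\lambda$ because $N_k^*=p$. For $t<a_j$ the set $I(t)$ contains no index $\le j$, so $N_j^*(t)=0$; this shows that $\beta_j^{(j)}\ge a_j$. By construction, $S(t)=S^*(t)$ for this pattern. □

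## 4. The range of the residual norms of the two methods

We first prove (1.2), for an arbitrary set of steps.

**Theorem 2.** Let $k<m$ and let $J\subset\{1,\dots,k\}$ have $p\geq1$ elements. Let $\eta_1\ge\dots\ge\eta_p$ be the numbers $a_j$, $j\in J$. Then $\eta_i\le\beta_i^{(k)}$ for $i\le p$, and

1. $$\prod_{j\in J}s_j^2\le\prod_{i=1}^p\Big(1-\frac{\eta_i^2}{(\beta_i^{(k)})^2}\Big)\le\prod_{i=1}^p\Big(1-\frac{\eta_i^2}{\sigma_i^2}\Big),$$
2. $$\prod_{j\in J}s_j^2\ge\prod_{i=1}^p\Big(1-\frac{\eta_i^2}{(\beta_{k+1-i}^{(k)})^2}\Big)_+\ge\prod_{i=1}^p\Big(1-\frac{\eta_i^2}{\sigma_{n+1-i}^2}\Big)_+.$$

*Proof.* Among the $i$ indices which carry $\eta_1,\dots,\eta_i$, there is one with $j\ge i$. Therefore

$$\eta_i\le a_j\le\beta_j^{(j)}\le\beta_j^{(k)}\le\beta_i^{(k)}.$$

In each part, the second inequality now follows from (2.4). We prove the first ones.

1. By (3.5), the set $S(t)\cap J$ has at least $q=(N_k(t)-k+p)_+$ elements. The indices $i\le p$ with $\beta_i^{(k)}\le t$ are exactly $p-q+1,\dots,p$, and they carry the $q$ smallest $\eta_i$. Consequently

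$$\sum_{j\in S(t)\cap J}w(a_j,t)\ge\sum_{i\le p:\ \beta_i^{(k)}\le t}w(\eta_i,t).$$

Integrate, and use (3.3) and the inequality $s_j^2\le f_j(a_j)$ of lemma 1.

2. We may assume $\eta_1<\beta_k^{(k)}$, since the bound is zero otherwise. Then $a_j<\beta_j^{(j)}$ for $j\in J$, so that $s_j^2=f_j(a_j)$. The set $S(t)\cap J$ has at most $q'=\min(p,N_k(t))$ elements. The indices $i\le p$ with $\beta_{k+1-i}^{(k)}\le t$ are exactly $1,\dots,q'$, and they carry the $q'$ largest $\eta_i$. Hence

$$\sum_{j\in S(t)\cap J}w(a_j,t)\le\sum_{i\le p:\ \beta_{k+1-i}^{(k)}\le t}w(\eta_i,t),$$

and we integrate again. □

For the rest of this section, we fix $\sigma_1\ge\dots\ge\sigma_n>0$, an integer $1\le k<n$, and numbers $a_1,\dots,a_k$ with $0\le a_j\le\sigma_j$. This last condition is necessary by (2.4). The $a_j$ in decreasing order are denoted by $\eta_1,\dots,\eta_k$.

Let $\mathcal C$ be the class of real pairs $(A,r_0)$ such that $A$ has the singular values $\sigma$, $m>k$, and $\alpha_j^{(j)}=a_j$ for $j\le k$. Our main result is the following.

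**Theorem 3.** With $g_i$ defined by (3.6), put

$$L=\prod_{i=1}^k\Big(1-\frac{\eta_i^2}{\sigma_{n+1-i}^2}\Big)_+,\qquad U=\prod_{i=1}^kg_i(\sigma_i).$$

1. The set of values of $\|r_k^{\rm MR}\|^2/\|r_0\|^2$ on $\mathcal C$ is exactly $[L,U]\setminus\{0\}$.
2. If $\eta_1\le\sigma_k$, or if $a_1\ge\dots\ge a_k$, then $U=\prod_{i=1}^k(1-\eta_i^2/\sigma_i^2)$.
3. The class $\mathcal C$ is nonempty if and only if $U>0$. This holds whenever $a_j<\sigma_j$ for all $j\le k$.

*Proof.* 1. Every value is positive, and it is at least $L$ by theorem 2. By lemmas 1 and 2 and by (2.4),

$$\prod_{j=1}^k s_j^2\le\prod_{j=1}^k f_j(a_j)\le\prod_{i=1}^k g_i(\beta_i^{(k)})\le U.\tag{4.1}$$

For the converse, we join two patterns with $n$ rows and last row $\sigma$. The first, $\beta(0)$, is the extremal pattern of lemma 2 for $\lambda=(\sigma_1,\dots,\sigma_k)$, continued by the rows $(\sigma_1,\dots,\sigma_j)$, $j>k$. The second, $\beta(1)$, is the diagonal pattern of a permutation $d$ of $\sigma$ such that $d_j=\sigma_{n+1-i}$ when $j$ is the index carrying $\eta_i$.

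For $0\le\tau\le1$, the family $\beta(\tau)=(1-\tau)\beta(0)+\tau\beta(1)$ is again a pattern with last row $\sigma$. Put

$$\delta(\tau)=\min_{j\le k}\big(\beta_j^{(j)}(\tau)-a_j\big).$$

When $\delta(\tau)\ge0$, let $\Pi(\tau)$ be the product $\prod_{j\le k}f_j(a_j)$ for this pattern. We have $\delta(0)\ge0$ and $\Pi(0)=U$. Where $\delta>0$, the function $\Pi$ is positive and continuous by (3.4), and its values are attained on $\mathcal C$ by corollary 1.

Suppose that $\eta_1<\sigma_n$. Then $\delta>0$ on $[0,1]$ and $\Pi(1)=L$, so all of $[L,U]$ is attained.

Suppose now that $\eta_1\ge\sigma_n$. Then $L=0$ and $\delta(1)\le0$. Let $\tau_0$ be the first zero of $\delta$. By part 2 of corollary 1, every number in the possibly empty interval $(0,\Pi(\tau_0)]$ is attained. This settles the case $\tau_0=0$.

If $\tau_0>0$, let $\tau$ increase to $\tau_0$. The sets $E_j(\tau)$ lie in $[a_j,\infty)$, and their indicator functions converge almost everywhere to that of $E_j(\tau_0)$. Fatou's lemma gives $\limsup\Pi(\tau)\le\Pi(\tau_0)$. By continuity on $[0,\tau_0)$, every number in $(\Pi(\tau_0),U]$ is also attained.

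2. If $\eta_1\le\sigma_k$, then $I(t)=\{1,\dots,k\}$ for $t\ge\sigma_k$. If the $a_j$ are nonincreasing, then $\eta_i(t)=a_i$ wherever it is defined. In both cases $\eta_i(t)=\eta_i$ for $t\ge\sigma_i$, and (3.3) applies.

3. If $U=0$, then $\mathcal C$ is empty by (4.1). If $U>0$, corollary 1 applies to $\beta(0)$. Finally, if $a_j<\sigma_j$ for all $j$, then $a_i^*<\sigma_i$ for all $i$, and $U>0$ by (3.7). □

*Remarks.*

1. Theorem 3 shows that no bound which uses only $\sigma$ and $a_1,\dots,a_k$ can improve on $L$ or $U$.
2. If all the $\sigma_i$ are equal, then $L=U$, and we recover the formula of [21, example 3].

**Example 1.** The correction contained in $U$ is needed. Take $k=3$, $\sigma=(5,4,2,1)$ and $(a_1,a_2,a_3)=(0,3,1)$. Then $\eta_1(t)=3$ and $\eta_2(t)=1$ for $t\ge3$. The function $\eta_3(t)$ equals $1$ on $[1,3)$ and $0$ afterwards. Hence

$$U=\frac{16}{25}\cdot\frac{15}{16}\cdot\frac{1-1/4}{1-1/9}=\frac{81}{160},$$

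whereas the upper bound in (1.2) is $96/160$.

We turn to the OR method, and assume $a_k>0$. Let $\tilde g_i$ and $\tilde\eta_i$, $i<k$, be defined like $g_i$ and $\eta_i$, but from $a_1,\dots,a_{k-1}$ only. For $\mu\in\mathbb R^k$ and $\lambda\in\mathbb R^{k-1}$ with $\mu_k>a_k$ and $\mu_{i+1}\le\lambda_i\le\mu_i$, set

$$F(\mu,\lambda)=\frac{\prod_{i=1}^k(1-a_k^2/\mu_i^2)}{\prod_{i=1}^{k-1}(1-a_k^2/\lambda_i^2)},\qquad T(\mu,\lambda)=\frac{F(\mu,\lambda)}{1-F(\mu,\lambda)}.$$

Note that $0<F(\mu,\lambda)\le1-a_k^2/\mu_1^2<1$. The extreme OR residual norms are found among finitely many explicit numbers.

**Theorem 4.** Assume that $a_k>0$ and that $a_j<\sigma_j$ for all $j\le k$.

1. Let $\mu=(\sigma_1,\dots,\sigma_k)$. Then
$$\max_{\mathcal C}\frac{\|r_k^{\rm OR}\|^2}{\|r_0\|^2}=\max_\lambda\ T(\mu,\lambda)\prod_{i=1}^{k-1}\tilde g_i(\lambda_i),$$
where $\lambda_i$ runs over those of the numbers $\sigma_i,\sigma_{i+1},a_1,\dots,a_{k-1}$ which lie in $[\max(\sigma_{i+1},a_i),\sigma_i]$.
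2. If $\eta_1<\sigma_n$, let $\mu=(\sigma_{n-k+1},\dots,\sigma_n)$. Then
$$\min_{\mathcal C}\frac{\|r_k^{\rm OR}\|^2}{\|r_0\|^2}=\min_{\lambda_i\in\{\mu_i,\mu_{i+1}\}}T(\mu,\lambda)\prod_{i=1}^{k-1}\Big(1-\frac{\tilde\eta_{k-i}^2}{\lambda_i^2}\Big).$$
3. If $\eta_1\ge\sigma_n$, the infimum of $\|r_k^{\rm OR}\|/\|r_0\|$ on $\mathcal C$ is $0$.

*Proof.* Let $E(\mu,\lambda)$ be the set (3.2) for two consecutive rows $\lambda$ and $\mu$. By (3.4),

$$F(\mu,\lambda)=\exp\Big(-\int_{E(\mu,\lambda)}w(a_k,t)\,dt\Big).$$

1. Let $\Phi(\lambda)$ be the expression to be maximized, considered on the whole box $\max(\sigma_{i+1},a_i)\le\lambda_i\le\sigma_i$. For a pair in $\mathcal C$, put $\lambda_i=\max(\beta_i^{(k-1)},\sigma_{i+1})$. This point lies in the box, because $a_i\le\beta_i^{(i)}\le\beta_i^{(k-1)}\le\sigma_i$.

By (2.4), we have $[\sigma_1,\infty)\subset[\beta_1^{(k)},\infty)$ and $[\sigma_{i+1},\lambda_i)\subset[\beta_{i+1}^{(k)},\beta_i^{(k-1)})$. Thus $E(\mu,\lambda)\subset E_k$, and $s_k^2\le f_k(a_k)\le F(\mu,\lambda)$. Also, (4.1) at step $k-1$ gives

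$$\prod_{j<k}s_j^2\le\prod_{i<k}\tilde g_i(\beta_i^{(k-1)})\le\prod_{i<k}\tilde g_i(\lambda_i).$$

It follows from (2.3) that $\|r_k^{\rm OR}\|^2/\|r_0\|^2\le\Phi(\lambda)$.

Conversely, let $\lambda$ maximize the continuous function $\Phi$ on the box. The maximum is positive, by (3.7) at the point $(\sigma_1,\dots,\sigma_{k-1})$. Take the extremal pattern of lemma 2 with $k-1$ rows and last row $\lambda$, and continue it by the rows $(\sigma_1,\dots,\sigma_j)$, $j\ge k$. Corollary 1 gives a pair in $\mathcal C$ which attains $\Phi(\lambda)$.

Finally, fix all the coordinates except $\lambda_i$. Between two consecutive numbers of the list in the statement, $\tilde g_i$ is an affine function of $\lambda_i^{-2}$. Hence $\Phi$ is a quotient of two affine functions of $\lambda_i^{-2}$ with a nonvanishing denominator, and it is monotone there. The coordinates can therefore be moved to listed numbers, one at a time, without decreasing $\Phi$.

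2. For a pair in $\mathcal C$, put $\lambda_i=\min(\beta_i^{(k-1)},\mu_i)$, which belongs to $[\mu_{i+1},\mu_i]$ by (2.4). The complement of $E(\mu,\lambda)$ in $(0,\infty)$ is

$$(0,\mu_k)\cup\bigcup_{i<k}[\lambda_i,\mu_i)\ \subset\ (0,\beta_k^{(k)})\cup\bigcup_{i<k}[\beta_i^{(k-1)},\beta_i^{(k)}).$$

The set on the right is the complement of $E_k$. Since $a_k<\sigma_n$, lemma 1 gives $s_k^2=f_k(a_k)\ge F(\mu,\lambda)$. Part 2 of theorem 2 at step $k-1$ gives

$$\prod_{j<k}s_j^2\ge\prod_{i<k}(1-\tilde\eta_{k-i}^2/\lambda_i^2).$$

By (2.3), the ratio $\|r_k^{\rm OR}\|^2/\|r_0\|^2$ is at least the stated expression at $\lambda$.

Conversely, let $\lambda$ be any point of the box $\mu_{i+1}\le\lambda_i\le\mu_i$. Take the diagonal pattern with $k-1$ rows in which $d_j=\lambda_i$ when $j$ carries $\tilde\eta_{k-i}$, and continue it by the rows $(\sigma_{n-j+1},\dots,\sigma_n)$, $j\ge k$. By corollary 1, the expression at $\lambda$ is attained on $\mathcal C$. The monotonicity argument of part 1 shows that its minimum is at a vertex of the box.

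3. By (2.3) and theorem 2 with $J=\{k\}$, we have $\|r_k^{\rm OR}\|\le(\sigma_1/a_k)\|r_k^{\rm MR}\|$. Since $L=0<U$, the result follows from theorem 3. □

## 5. Case of a uniform lower bound

The situation in which $a_j\ge\eta>0$ at every step is the one used in [21] to prove convergence. Here we can describe all the possible curves, for both methods at once in view of (2.3). By theorem 2, this situation can hold up to a step $k<m$ only if $\eta<\sigma_k$.

**Theorem 5.** Let $\sigma_1\ge\dots\ge\sigma_n>0$, $1\le k<n$ and $0<\eta<\sigma_k$. Let $s_1,\dots,s_k\in(0,1]$, and write $s_{[1]}\ge\dots\ge s_{[k]}$ for these numbers in decreasing order. The following statements are equivalent.

1. There is a real pair $(A,r_0)$ with singular values $\sigma$ and $m>k$, whose first $k$ residual ratios are $s_1,\dots,s_k$, and for which $a_j\ge\eta$ for $j\le k$.
2. For $p=1,\dots,k$,
$$\prod_{i=1}^p s_{[i]}^2\le\prod_{i=1}^p\Big(1-\frac{\eta^2}{\sigma_i^2}\Big).\tag{5.1}$$

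*Proof.* The first statement implies the second by theorem 2, applied to the set $J$ of the indices of the $p$ largest ratios.

For the converse, recall that $u\in\mathbb R^k$ is weakly majorized by $v\in\mathbb R^k$ if, for each $p$, the sum of the $p$ largest entries of $u$ is at most that of $v$. It is majorized by $v$ if, in addition, the total sums agree. We use two classical facts.

- If $u$ is weakly majorized by $v$, then some vector $y$ with $y_j\ge u_j$ for all $j$ is majorized by $v$ [17, 5.A.9].
- If $y$ is majorized by $v$, there is a real symmetric matrix with diagonal $y$ and eigenvalues $v$ [14].

The function $\varphi(t)=\log(1-\eta^2/t^2)$ is an increasing bijection from $(\eta,\infty)$ onto $(-\infty,0)$. Condition (5.1) says that $(\log s_j^2)_{j\le k}$ is weakly majorized by $(\varphi(\sigma_i))_{i\le k}$. Hence there is a real symmetric matrix $Z$ with eigenvalues $\varphi(\sigma_1),\dots,\varphi(\sigma_k)$ and diagonal entries $y_j\ge\log s_j^2$.

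Apply $\varphi^{-1}$ to the eigenvalues of the leading submatrices $Z_1,\dots,Z_k$ of $Z$. We obtain a pattern whose entries exceed $\eta$ and whose last row is $(\sigma_1,\dots,\sigma_k)$. By (3.4), with $\operatorname{trace}Z_0=0$,

$$\log f_j(\eta)=\operatorname{trace}Z_j-\operatorname{trace}Z_{j-1}=y_j\ge\log s_j^2.$$

Continue this pattern by the rows $(\sigma_1,\dots,\sigma_j)$, $j>k$. Theorem 1 gives a pair with this pattern and with the ratios $s_1,\dots,s_k$. Lemma 1 shows that $a_j\ge\eta$ for $j\le k$. □

**Corollary 2.** If $k<m$ and $a_j\ge\eta>0$ for $j\le k$, then

$$\frac{\|r_k^{\rm MR}\|}{\|r_0\|}\le\prod_{i=1}^k\sqrt{1-\frac{\eta^2}{\sigma_i^2}},\qquad\frac{\|r_k^{\rm OR}\|}{\|r_0\|}\le\frac{\sigma_1}{\eta}\prod_{i=1}^k\sqrt{1-\frac{\eta^2}{\sigma_i^2}}.$$

For all $\sigma$, $k<n$ and $0<\eta<\sigma_k$, there is such a pair for which both inequalities are equalities.

*Proof.* Use (5.1) with $p=k$ and $p=1$, together with (2.3). For equality, apply theorem 5 with $s_j^2=1-\eta^2/\sigma_{k+1-j}^2$. □

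*Remarks.*

1. Suppose only that $p$ of the numbers $a_1,\dots,a_k$ are at least $\eta$, with $k<m$. Theorem 2 gives
$$\frac{\|r_k^{\rm MR}\|}{\|r_0\|}\le\Big(1-\frac{\eta^2}{\sigma_{l+1}^2}\Big)^{(p-l)/2}\qquad\text{for }0\le l<p.$$
Thus each outlying singular value, however large, costs one step in this bound. So does each step at which $H_j$ is singular or nearly singular.
2. If $\nu=\lambda_{\min}((A+A^T)/2)>0$, we may take $\eta=\nu$ [21, theorem 5]. The resulting MR bound refines Elman's. This special case can also be derived from Blechta's inequality $\|r_k^{\rm MR}\|/\|r_0\|\le\prod_{i\le k}\sigma_i(I-\nu A^{-1})$ [2, lemma 4.3], because $(A-\nu I)^T(A-\nu I)\preceq A^TA-\nu^2I$. That derivation is not available in general, as the next example shows.

**Example 2.** Let $n=2k+1$, $0<\eta<1<K$ and $d=(K,1,\dots,1)$. Build $G$ as in the proof of theorem 1, with $s_j^2=1-\eta^2/d_j^2$ for $j\le k$ and $s_j=1$ for $j>k$. Take $A=G\operatorname{diag}(d)$ and $r_0=e_1$. The pattern is the diagonal pattern of $d$, so lemma 1 gives $a_j=\eta$ for $j\le k$. The MR bound of corollary 2 is then an equality:

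$$\|r_k^{\rm MR}\|=\sqrt{1-\eta^2/K^2}\ (1-\eta^2)^{(k-1)/2}.$$

The bound (1.1) gives only $(1-\eta^2/K^2)^{k/2}$, which tends to $1$ as $K\to\infty$. Moreover $Ae_j=e_{j+1}$ for $k<j<n$, so the MR method started from the residual $e_{k+1}$ stagnates for $k$ steps. Every bound on the $k$th relative residual which depends on $A$ alone is therefore at least $1$.
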